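# Repeated SCMO Rollouts Can Climb: A Sharp Stability Threshold for Nonmatched Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer SCMO of Cheung and Qiu (2026) runs a Cole–Hopf feedback many times, starting each rollout from the previous output. It also executes this feedback at a noise level different from the one used to compute it. We ask whether the repetition is stable.

With matched noise, the outer loop is reversible, and it is ergodic whenever the Gibbs weight is integrable. With any other noise ratio it can act as a Brownian ratchet, whose leading current we compute in closed form. We determine how much confinement stops the ratchet. If the objective dominates $\kappa$ times the Cameron–Martin control cost, with $\kappa\ge1$, the outer loop is ergodic at every noise ratio. For each $\kappa<1$ there is a smooth objective on which every nonmatched ratio sends the objective value to $+\infty$ almost surely. On an infinite-dimensional Hilbert space, one objective of quadratic growth produces this divergence at every temperature once the Galerkin dimension is large. Divergence also occurs for the time-discretized, finite-candidate algorithm.

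## 1 Introduction

Stochastic control gives derivative-free methods for problems of the form

$$\inf_{\mu\in\mathcal P_2(\mathcal H)}G(\mu),$$

where $\mathcal H$ is a separable Hilbert space. SCMO (Cheung and Qiu, 2026) represents $\mu$ by $N$ particles in a $K$-dimensional subspace and steers them with a Gibbs-weighted feedback. Two of its design choices concern us. The covariance that moves the particles may differ from the covariance that generates proposals. The rollout is also repeated, up to 500 times in the reported experiments.

The existing error bound treats a single rollout and grows with the distance from the initial cloud to a minimizer. It leaves open whether the starting points of successive rollouts remain under control. They need not: the covariance mismatch can transport the cloud uphill indefinitely, even with exact feedback in continuous time.

**Our Contributions.**

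**(i) Stability at every noise ratio:** the outer loop is ergodic when $G$ dominates the control cost of returning to the origin. The objective may be interacting, nonconvex and discontinuous (Theorem 4.1).

**(ii) The ratchet current:** we compute the mean displacement across a small periodic ripple. Its leading coefficient vanishes only for matched covariance (Proposition 4.2).

**(iii) Sharpness:** no smaller multiple of the control cost suffices, for any nonmatched ratio (Theorem 4.3). Consequently, on a Hilbert space the largest safe temperature can be of the order of the smallest retained covariance eigenvalue (Corollary 4.4).

**(iv) Finite candidates:** on an explicit one-dimensional objective, the implemented algorithm diverges at linear speed for all sufficiently large numbers of steps and candidates (Theorem 4.5).

## 2 Related Work

**Closest precursor.** Cheung and Qiu (2026), extending Qiu (2026), express the effect of nonmatched covariance on one rollout as a signed curvature term. Their identity is the starting point of our Lemma A.1. They do not study the limit of many rollouts, and we know of no earlier stability or instability theorem for this limit with nonmatched covariance.

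**Gibbs-weighted methods.** Dai et al. (2021) and Li et al. (2026) analyze a single matched rollout as a global optimizer. The latter describe its terminal law as a Gibbs-weighted Gaussian. Zanella (2020, Section 2.1) observes that such kernels are reversible and identifies their invariant law. Theorem 4.1(i) follows from these facts and is included for comparison.

Approximation errors can make a stable Markov chain transient, through a stiff Euler step (Roberts and Tweedie, 1996) or noisy acceptance probabilities (Medina-Aguayo et al., 2016). The instability found here survives the removal of all discretization and sampling error.

**Ratchets and helices.** Switching an asymmetric periodic potential on and off can drive a diffusing particle against a force (Ajdari and Prost, 1992). Two-harmonic profiles and small-amplitude expansions are standard in that subject; see Reimann (2002). We show that restarting SCMO supplies such a switch. To make the ratchet climb a quadratically growing objective, we wind it along a quasi-helix of Kahane (1981).

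## 3 SCMO: Rollouts and the outer chain

Let $Qe_j=\lambda_je_j$, where $(e_j)$ is an orthonormal basis and $\lambda_1\ge\lambda_2\ge\dots>0$ is summable. Put $\mathcal H_K=\operatorname{span}\{e_1,\dots,e_K\}$ and $\|x\|_Q^2=\sum_jx_j^2/\lambda_j$. Throughout, $G$ is real-valued, Borel and bounded below.

SCMO uses a temperature $\varepsilon>0$, a proposal covariance $\sigma_{\rm prop}^2Q$ and an execution covariance $\sigma_{\rm dyn}^2Q$. Set

$$T=\sigma_{\rm prop}^2,\qquad \alpha=\sigma_{\rm dyn}^2/\sigma_{\rm prop}^2\in(0,\infty).$$

The matched case is $\alpha=1$. We describe a cloud $\mathbf x\in\mathcal H_K^N$ by $y=(x_{ij}/\sqrt{\lambda_j})\in\mathbb R^d$, where $d=NK$, and write

$$U(y)=\frac N\varepsilon\,G\Big(\frac1N\sum_{i=1}^N\delta_{x_i}\Big).$$

After multiplying time by $T$, an exact-feedback rollout is

$$dY_t=b(t,Y_t)\,dt+\sqrt\alpha\,dW_t,\qquad 0\le t<T.\tag{1}$$

Here, with $\tau=T-t$ and $Z\sim\mathcal N(0,I_d)$,

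$$u(t,y)=\mathbb E\,e^{-U(y+\sqrt\tau Z)},\qquad b=\nabla\log u=\frac{\mathbb E[Z e^{-U(y+\sqrt\tau Z)}]}{\sqrt\tau\,\mathbb E[e^{-U(y+\sqrt\tau Z)}]}.\tag{2}$$

Lemma A.1 shows that $Y_T=\lim_{t\uparrow T}Y_t$ exists.

The *outer chain* $(Y^{(L)})_{L\ge0}$ has transition kernel $P(y,\cdot)=\operatorname{Law}(Y_T\mid Y_0=y)$. We write $\mu_L$ for the empirical measure after $L$ rollouts. We call the chain *ergodic* if it has an invariant probability measure to which it converges in total variation from every initial cloud.

## 4 Convergence Analysis

### 4.1 Stability of the outer loop

Moving $x$ to the origin at constant speed has control cost $\frac{\varepsilon}{2T}\|x\|_Q^2$. We measure confinement against this cost, through the condition that for some $C<\infty$,

$$G(\mu)\ge\kappa\,\frac{\varepsilon}{2T}\int\|x\|_Q^2\,\mu(dx)-C,\qquad\mu\in\mathcal P_2(\mathcal H_K).\tag{3}$$

It implies $U(y)\ge\kappa|y|^2/(2T)-C'$.

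**Theorem 4.1 (Stability).**

(i) If $\alpha=1$ and $\int e^{-U}<\infty$, the outer chain is reversible and ergodic. Its invariant density is proportional to $e^{-U(y)}u(0,y)$.

(ii) If (3) holds with $\kappa\ge1$, the outer chain is ergodic for every $\alpha>0$. If $\kappa>1$, it is geometrically ergodic.

The proof is in Appendix A.

### 4.2 The ratchet current

Early in a rollout, Gaussian smoothing hides the fine ripples of $U$. They emerge near time $T$, and the restart erases them again. This cycle produces a net displacement. Define

$$\phi(x)=\cos x+\sin2x,\qquad c_\alpha=\frac{3(1-\alpha)}{2(1+\alpha)(1+2\alpha)(5+\alpha)}.$$

**Proposition 4.2 (Current per rollout).** Let $d=1$ and $U(y)=-a\phi(\vartheta+\omega y)$, where $0<a\le1$, $\omega\ge1$ and $\vartheta\in\mathbb R$. There are $C,c>0$, depending only on $\alpha$ and $T$, such that for every $y$,

$$\Big|\mathbb E_y[Y_T-y]-c_\alpha\frac{a^3}\omega\Big|\le\frac C\omega\big(a^4+e^{-c\omega^2}\big).$$

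Moreover, $|b|\le Ca\omega e^{-\omega^2\tau/2}$ and $|\partial_yb|\le Ca\omega^2$.

Thus cold and hot execution push the particle in opposite directions. The proof is in Appendix B.

### 4.3 Divergence below the threshold

**Theorem 4.3 (Sharpness).** For every $\kappa\in(0,1)$ there are $k\in\mathbb N$ and $F\in C^\infty(\mathbb R^k)$ satisfying

$$\frac\kappa2|y|^2-C\le F(y)\le C(1+|y|^2),\qquad|\nabla F(y)|^2+\|\nabla^2F(y)\|\le C(1+|y|^2),\tag{4}$$

with the following property. Let $p,T>0$ satisfy $pT\le1$, and let $\alpha\ne1$. From every initial point, the outer chain for $U=pF$ satisfies

$$F(Y^{(L)})\to\infty\quad\text{a.s.},\qquad\liminf_{L\to\infty}\frac{\mathbb E F(Y^{(L)})}{L^{3/4}(\log L)^{-6}}>0.$$

Take $K=k$ and $G(\mu)=\frac\varepsilon T\int F(Q^{-1/2}x)\,\mu(dx)$. This objective satisfies (3), and its particles evolve independently with $p=1/T$. Hence **for each $\alpha\ne1$, condition (3) guarantees ergodicity in all dimensions if and only if $\kappa\ge1$**. For $\alpha=1$, every $\kappa>0$ suffices.

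The threshold has a geometric explanation. Suppose a ratchet runs along a track $\gamma$ on which $U$ has height $H$. The feedback takes a shortcut downhill unless $|\gamma-\gamma'|^2>2T|H-H'|$. Condition (3), however, forces $|\gamma|^2\le2TH/\kappa+O(1)$. When $\kappa<1$, a quasi-helix meets both requirements. Appendix C gives the construction and also proves the following consequence.

**Corollary 4.4 (One objective on a Hilbert space).** Suppose $\dim\mathcal H=\infty$ and $\sup_j\lambda_j/\lambda_{j+1}<\infty$. There are constants $k,C_Q$ and a function $f:\mathcal H\to\mathbb R$, smooth on each $\mathcal H_K$, with

$$\tfrac14\|x\|^2-C\le f(x)\le C(1+\|x\|^2),\qquad|f(x)-f(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|,$$

such that the following hold for $G(\mu)=\int f\,d\mu$ and all $K\ge k$, $N\ge1$ and $T>0$.

(a) If $\alpha=1$, the outer chain is ergodic for every $\varepsilon>0$.

(b) If $\varepsilon\le\frac12T\lambda_K$, it is ergodic for every $\alpha$.

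(c) If $\varepsilon\ge C_QT\lambda_K$ and $\alpha\ne1$, then $G(\mu_L)\to\infty$ almost surely from every initial cloud.

The hypothesis covers polynomial and exponential eigenvalue decay. Since $\lambda_K\to0$, every fixed temperature and nonmatched pair of noise scales falls under (c) once $K$ is large.

### 4.4 Finite-candidate implementation with nonmatched covariance

The implemented algorithm (Cheung and Qiu, 2026, Algorithm 1) replaces (1) by $M$ equal Euler steps. At each step it draws $R$ contexts, which are Gaussian perturbations of the whole cloud. For particle $i$ and each context $r$, it draws $S$ independent candidates $y_i+\sqrt\tau Z_{rs}$. It then uses

$$\widehat b_i=\tau^{-1/2}\sum_{r,s}w_{rs}Z_{rs}.$$

The weights sum to one and are proportional to $e^{-U}$, evaluated at context $r$ with its $i$th particle replaced by candidate $(r,s)$.

**Theorem 4.5 (Divergence of the implementation).** Let $K=1$, in units where $\varepsilon=\lambda_1=T=1$, and fix $\alpha\ne1$. Set

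$$G(\mu)=\int U_\omega\,d\mu,\qquad U_\omega(y)=\omega^{-8}\sqrt{1+y^2}-\omega^{-2}\phi(\omega y).$$

For every sufficiently large $\omega$ there is $M_0$ such that, for all $M,S\ge M_0$, all $N,R\ge1$ and every initial cloud,

$$\liminf_{L\to\infty}G(\mu_L)/L>0\quad\text{a.s.}$$

With the same parameters and matched execution, $\sup_L\frac1L\sum_{l<L}\mathbb E\,G(\mu_l)<\infty$.

The proof is in Appendix D.

## 5 Conclusion

Matched covariance gives the outer loop a reversibility that an arbitrarily small mismatch can destroy. For exact feedback and $G(\mu)\ge c\int\|x\|^2d\mu-C$, the rule $\varepsilon\le2c\,\sigma_{\rm prop}^2\lambda_K$ ensures stability at every noise ratio. Corollary 4.4 shows that its dependence on $\lambda_K$ is necessary.

The counterexamples are asymptotic and concern the current cloud rather than the best cloud visited, so they do not contradict the reported experiments. The dimension in Theorem 4.3 depends on $\kappa$. We have not determined the threshold in a fixed dimension or at a fixed number of candidates.

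## Appendix A. Stability analysis

By Brownian scaling and addition of a constant, assume $T=1$ and $U\ge0$. Put $v=-\log u\ge0$. Constants in this appendix may depend on $U,d,\alpha$, but not on the initial point $y$ or on $t$.

### A.1 The covariance term is at most logarithmic

**Lemma A.1.** Equation (1) has a unique strong solution, and $Y_1$ exists. For $\tau=1-t\le\frac12$,

$$\mathbb E\,v(t,Y_t)+\frac14\mathbb E\int_0^t|b(s,Y_s)|^2ds\le v(0,y)+C\log\frac{2+|y|}\tau,\tag{5}$$

$$\mathbb E|Y_1-Y_t|^2\le C\tau\big(1+|y|^2+\log(1/\tau)\big).\tag{6}$$

Let $\nu$ be the law of $Y_1$ when $Y_{1/2}$ is uniform on the unit ball. For every bounded set $B$ there is $c_B>0$ with

$$P(y,\cdot)\ge c_B\,\nu,\qquad y\in B.\tag{7}$$

*Proof.* Restricting the Gaussian convolution in (2) to the unit ball gives $v(t,y)\le(1+|y|)^2/(2\tau)+C$.

Let $\pi$ be the law of $Z$ tilted by $e^{-U(y+\sqrt\tau Z)}$. Its density with respect to the standard Gaussian is at most $e^v$. Jensen's inequality gives $\exp(\mathbb E_\pi|Z|^2/4)\le e^v2^{d/2}$, so

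$$\mathbb E_\pi|Z|^2\le4v+2d.\tag{8}$$

Since $b=\tau^{-1/2}\mathbb E_\pi Z$ and $\operatorname{div}b=\tau^{-1}(\operatorname{Tr}\operatorname{Cov}_\pi Z-d)$, we obtain

$$\operatorname{div}b\ge-d/\tau,\qquad|b|^2+|\operatorname{div}b|\le C\tau^{-2}(1+|y|^2).\tag{9}$$

The drift is smooth for $t<1$. By (9), equation (1) is therefore well posed on $[0,1)$, with finite moments.

Write $A(t)=\mathbb E\int_0^t|b|^2ds$ and $D(t)=\mathbb E\int_0^t\operatorname{div}b\,ds$, with integrands evaluated along $Y$. Itô's formula and $\partial_tv+\frac12\Delta v=\frac12|\nabla v|^2$ give

$$\mathbb E\,v(t,Y_t)+\tfrac12A(t)=v(0,y)+\tfrac{1-\alpha}2D(t).\tag{10}$$

For $\alpha\ge1$, the first bound in (9) proves (5).

For $\alpha<1$ we need an upper bound on $D$. Put $t_0=1/(2+2|y|^2)$. By (9), $\mathbb E|Y_s|^2\le C(1+|y|^2)$ for $s\le\frac12$, and hence $A(t_0)+|D(t_0)|\le C$. By Girsanov's theorem, the relative entropy of $Y_{t_0}$ with respect to $\mathcal N(y,\alpha t_0I)$ is at most $A(t_0)/(2\alpha)$. Its density $\rho$ therefore satisfies

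$$\mathbb E\log\rho(Y_{t_0})\le C+\tfrac d2\log(1/t_0).$$

Given the noise increments after $t_0$, the flow $\Phi$ of (1) from $t_0$ to $t$ is a diffeomorphism. It is independent of $Y_{t_0}$, and $\log\det D\Phi(Y_{t_0})=\int_{t_0}^t\operatorname{div}b\,ds$. For any positive probability density $g$, a change of variables gives

$$\mathbb E\,\frac{g(Y_t)\det D\Phi(Y_{t_0})}{\rho(Y_{t_0})}\le1.$$

Take $g$ to be the density of $\mathcal N(y,(1+A(t))I)$, and note that $\mathbb E|Y_t-y|^2\le2A(t)+2\alpha d$. Jensen's inequality yields

$$D(t)\le C+\tfrac d2\log(1/t_0)+\tfrac d2\log(1+A(t)).$$

Insert this in (10) and bound the last logarithmic term by $A(t)/4+C$. This proves (5).

In particular, $A(t)\le C(1+|y|^2+\log(1/\tau))$. With $\tau_j=2^{-j}\tau$, the Minkowski and Cauchy–Schwarz inequalities give

$$\Big\|\int_t^1|b|\,ds\Big\|_{L^2}\le\sum_{j\ge1}\sqrt{\tau_jA(1-\tau_j)}.$$

This proves the existence of $Y_1$ and (6).

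Finally, $b$ is a smooth gradient on $[0,\frac12]$. Itô's formula removes the stochastic integral from its Girsanov density, which is thus bounded below on paths that stay in a given ball. Brownian bridges from $B$ to the unit ball stay in a larger ball with probability bounded below. The density of $Y_{1/2}$ is therefore bounded below on the unit ball, uniformly over $y\in B$. This gives (7). ∎

### A.2 Proof of Theorem 4.1

(i) For $\alpha=1$, equation (1) is a Doob transform of Brownian motion. With $\varphi$ the standard Gaussian density,

$$P(y,dz)=\frac{\varphi(z-y)e^{-U(z)}}{u(0,y)}\,dz.$$

The measure $e^{-U(y)}u(0,y)\,dy\,P(y,dz)$ is finite and symmetric. A chain with an invariant probability measure and an everywhere positive transition density converges from every point (Tierney, 1994, Theorem 1 and Corollary 1).

(ii) We have

$$u(0,y)=e^{-|y|^2/2}\int e^{y\cdot z-U(z)}\varphi(z)\,dz.$$

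The integral of $e^{-U}\varphi$ over $\{z:z\cdot n\ge1\}$ is positive and continuous in the unit vector $n$, so it has a positive minimum. Hence

$$v(0,y)\le\tfrac12|y|^2-|y|+C.$$

On the other hand, (3) and a Gaussian integral give $v(t,z)\ge\frac{\kappa|z|^2}{2(1+\kappa\tau)}-C$.

Choose $\tau=(2+|y|)^{-4}$. Then (5) and (6) give

$$\mathbb E|Y_t|^2\le(\kappa^{-1}+\tau)\big(|y|^2-2|y|+C\log(2+|y|)\big),\qquad\|Y_1-Y_t\|_{L^2}\le\frac C{2+|y|}.$$

Consequently,

$$\mathbb E_y|Y_1|^2\le\kappa^{-1}(|y|^2-|y|)+C.\tag{11}$$

By (7), the chain is irreducible and aperiodic, and bounded sets are small. For $\kappa\ge1$, the right side of (11) is at most $|y|^2-1$ outside a ball. Foster's criterion gives positive Harris recurrence and hence ergodicity (Meyn and Tweedie, 2009, Theorems 11.3.4 and 13.0.1). For $\kappa>1$, (11) is a geometric drift condition, which gives geometric ergodicity (ibid., Theorem 15.0.1). ∎

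## Appendix B. Proof of Proposition 4.2

Let $\langle\cdot\rangle$ denote the average over $\mathbb R/2\pi\mathbb Z$, and let primes denote spatial derivatives. Write $e^{a\phi}/\langle e^{a\phi}\rangle=1+a\phi_a$. Then $\langle\phi_a\rangle=0$, and $\phi_a-\phi=O(a)$ in every $C^j$ norm.

For $r\le0$, put

$$f_a(r,x)=\mathbb E\,\phi_a(x+\sqrt{-r}\,Z),\qquad f(r,x)=e^{r/2}\cos x+e^{2r}\sin2x.$$

By Fourier expansion, $f_a=O(e^{r/2})$ and $f_a-f=O(ae^{r/2})$ in every $C^j$ norm.

In the time variable $r=\omega^2(t-T)$, the process $\vartheta+\omega Y$ has noise variance $\alpha$ and drift

$$B=\frac{af_a'}{1+af_a},\qquad\text{where }1+af_a\ge e^{-4}.$$

Since $b=\omega B$, the stated bounds on $b$ follow.

Let $\rho(r,\cdot)$ be the density of this process modulo $2\pi$, normalized by $\langle\rho\rangle=1$. Then

$$\omega\,\mathbb E_y[Y_T-y]=\int_{-\omega^2T}^0\langle B\rho\rangle\,dr,\qquad\mathcal L\rho:=\partial_r\rho-\tfrac\alpha2\rho''+(B\rho)'=0.\tag{12}$$

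**Step 1: an approximate density.** Set $\theta=\frac{1-\alpha}{1+\alpha}$ and $\tilde\rho=1+(1+\theta)af_a+a^2\rho_2$, where

$$\rho_2=\theta\Big[\frac{e^{5r/2}\sin x}{5+\alpha}+\frac{e^r\cos2x}{1+2\alpha}+\frac{9e^{5r/2}\sin3x}{5+9\alpha}-\frac{e^{4r}\cos4x}{1+2\alpha}\Big].$$

Because

$$f^2-\langle f^2\rangle=e^{5r/2}(\sin x+\sin3x)+\tfrac12e^r\cos2x-\tfrac12e^{4r}\cos4x,$$

we have $\partial_r\rho_2-\frac\alpha2\rho_2''=-\frac\theta2(f^2)''$. We also have

$$(\partial_r-\tfrac\alpha2\partial_x^2)\big[(1+\theta)f_a\big]=-f_a'',\qquad B\tilde\rho=af_a'+a^2\theta ff'+O(a^3e^{r/2})\ \text{ in }C^1.$$

Therefore $\mathcal L\tilde\rho=O(a^3e^{r/2})$.

**Step 2: comparison.** Let $r_0=-\omega^2T/2$. Before $r_0$ the drift is $O(e^{-c\omega^2})$. Girsanov's theorem, Pinsker's inequality and the mixing of Brownian motion on the circle give $\|\rho(r_0)-1\|_{L^1}\le Ce^{-c\omega^2}$. The same bound holds for $\tilde\rho(r_0)$ by its definition.

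The Fokker–Planck evolution contracts $L^1$, so Duhamel's formula gives

$$\sup_{r_0\le r\le0}\|\rho(r)-\tilde\rho(r)\|_{L^1}\le C(a^3+e^{-c\omega^2}).$$

Since $|B|\le Cae^{r/2}$, the integral in (12) equals $\int_{-\infty}^0\langle B\tilde\rho\rangle\,dr+O(a^4+e^{-c\omega^2})$.

**Step 3: the current.** The product of $B$ with a smooth function of $f_a$ is a spatial derivative, so it has mean zero. Thus

$$\langle B\tilde\rho\rangle=a^2\langle B\rho_2\rangle=a^3\langle f'\rho_2\rangle+O(a^4e^{r/2}).$$

Finally,

$$\langle f'\rho_2\rangle=\theta e^{3r}\Big(\frac1{1+2\alpha}-\frac1{2(5+\alpha)}\Big)=3c_\alpha e^{3r}.$$

Integrating over $r\le0$ completes the proof. ∎

## Appendix C. Divergence analysis for nonmatched covariance

### C.1 Construction of the objective

We use the following theorem of Kahane (1981); see also Talagrand (1992). *For every $\delta>0$ there are $m\in\mathbb N$ and $\psi:\mathbb R\to\mathbb R^m$ such that $|h-h'|\le|\psi(h)-\psi(h')|^2\le(1+\delta)|h-h'|$ for all real $h,h'$.*

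Fix $\kappa<\kappa_1<\kappa_2<\beta<\beta_1<1$. After translation and scaling, we may assume that $\psi(0)=0$ and

$$\frac2\beta|h-h'|\le|\psi(h)-\psi(h')|^2\le\frac2{\kappa_2}|h-h'|.\tag{13}$$

Choose $\Lambda\ge8$ so large that

$$\frac{\kappa_1\Lambda}{\kappa_1+\Lambda}\ge\kappa,\qquad\beta_2:=\frac{\beta_1\Lambda}{\Lambda-\beta_1}<1.$$

Put $k=m+2$ and identify $\mathbb R^k$ with $\mathbb C\times\mathbb R^m$. For $s\in\mathbb R$, define

$$h(s)=\operatorname{sgn}(s)|s|^{3/4},\qquad\gamma(s)=\Big(\int_0^se^{i|r|^{2/3}}dr,\ \psi(h(s))\Big),\qquad\mathbf e(s)=\big(e^{i|s|^{2/3}},0\big).$$

Integration by parts bounds the first component of $\gamma(s)$ by $3|s|^{1/3}$. Hence

$$2|s|^{3/4}\le|\gamma(s)|^2\le\tfrac2{\kappa_2}|s|^{3/4}+9|s|^{2/3}.\tag{14}$$

Along the track we place a ripple of slowly increasing frequency:

$$\omega(s)=\log(e+s^2),\qquad\Theta(s)=\int_0^s\omega(r)\,dr,\qquad V(s)=\omega(s)^{-2}\phi(\Theta(s)).$$

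The functions $V,V',V''$ are bounded, and all derivatives of $V$ grow at most polynomially. Define the smooth function $F$ by

$$e^{-F(y)}=\sqrt{\frac\Lambda{2\pi}}\int_{\mathbb R}\exp\Big\{V\big(s+(y-\gamma(s))\cdot\mathbf e(s)\big)-|s|^{3/4}-\frac\Lambda2|y-\gamma(s)|^2\Big\}\,ds.\tag{15}$$

We verify (4). By (14), $|s|^{3/4}\ge\frac{\kappa_1}2|\gamma(s)|^2+c|s|^{3/4}-C$. Also, $\kappa_1|\gamma|^2+\Lambda|y-\gamma|^2\ge\kappa|y|^2$. These inequalities give the lower bound on $F$. Restricting the integral to $|s|\le1$ gives the upper bound.

Differentiating (15) bounds $|\nabla F|^2+\|\nabla^2F\|$ by a constant times the mean of $1+|y-\gamma(s)|^2$ under the normalized integrand. Removing $V$ changes this mean by a bounded factor. Removing the Gaussian factor can only increase it, because that factor decreases in $|y-\gamma(s)|$. The remaining mean is at most $C(1+|y|^2)$.

### C.2 The local model

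Fix $p,T,\alpha$ as in Theorem 4.3. From now on $|s|$ is sufficiently large, and constants are independent of $s$. Abbreviate

$$\ell=\log|s|,\qquad\mathbf e=\mathbf e(s),\qquad\omega=\omega(s),\qquad\Delta(r)=\gamma(s+r)-\gamma(s).$$

For $|r|\le\ell^4$, the definitions and (13) give

$$|\Delta(r)-r\mathbf e|\le C|s|^{-1/8}\ell^2,\qquad|\mathbf e(s+r)-\mathbf e|+|h(s+r)-h(s)|\le C|s|^{-1/4}\ell^4.\tag{16}$$

For every $r$, (13) gives

$$|s|^{3/4}-|s+r|^{3/4}\le\tfrac\beta2|\Delta(r)|^2.\tag{17}$$

If $|r|\le|s|^{1/3}$, the planar tangent turns by less than one radian, so $|\Delta(r)|\ge|r|/2$. If $|r|\ge|s|^{1/3}$, then

$$|\Delta(r)|^2\ge2|h(s+r)-h(s)|\ge\tfrac32|r|(|s|+|r|)^{-1/4}\ge|r|^{1/4}.$$

It follows that

$$\int_{\mathbb R}e^{-c|\Delta(r)|^2}dr\le C_c\ \text{ for each }c>0,\qquad|\Delta(r)|\ge\ell^4/2\ \text{ for }|r|\ge\ell^4.\tag{18}$$

Write $z=\xi\mathbf e+\zeta$ with $\zeta\perp\mathbf e$. We compare the true weight near $\gamma(s)$ with that of a straight track:

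$$w(z)=e^{|s|^{3/4}-F(\gamma(s)+z)},\qquad w_0(z)=\exp\Big\{\omega^{-2}\phi(\Theta(s)+\omega\xi)-\frac\Lambda2|\zeta|^2\Big\}.$$

Let $b_0$ be the drift (2) for the weight $w_0^p$.

**Lemma C.1.** For $|z|\le\ell^2$ and $0\le t<T$,

$$|b(t,\gamma(s)+z)-b_0(t,z)|\le\tau^{-1/2}|s|^{-1/11}.$$

*Proof.* Write the integration variable in (15) as $s+r$. Since $\beta_1|\Delta|^2-\Lambda|z-\Delta|^2\le\beta_2|z|^2$, estimates (17) and (18) give the global bound

$$w(z)\le Ce^{\beta_2|z|^2/2},\qquad z\in\mathbb R^k.\tag{19}$$

Now let $|z|\le\ell^3$. For $|r|>\ell^4$ we have $|z-\Delta|\ge|\Delta|/2$. By (17) and $\Lambda\ge8$, the integrand for $w$ is then at most $Ce^{-|\Delta|^2/2}$. By (18), this range contributes $O(e^{-\ell^8/16})$, whereas $w_0(z)\ge e^{-C\ell^6}$.

For $|r|\le\ell^4$, use (16) and $\omega'(s)=O(1/|s|)$. The exponent of the integrand for $w$ equals

$$\omega^{-2}\phi(\Theta(s)+\omega\xi)-\tfrac\Lambda2\big(|\zeta|^2+(\xi-r)^2\big)+O(|s|^{-1/8}\ell^6).$$

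Integrating in $r$ gives

$$w(z)=w_0(z)\big(1+O(|s|^{-1/10})\big),\qquad|z|\le\ell^3.\tag{20}$$

Finally, let $|z|\le\ell^2$, $z'=z+\sqrt\tau Z$ and $I=\mathbb E\,w_0(z')^p$. Jensen's inequality gives $I\ge e^{-C\ell^4}$. Since $w_0$ is bounded, the argument for (8) gives $\mathbb E[(1+|Z|)w_0(z')^p]\le C\ell^2I$.

On the event $|z'|>\ell^3$ we have $\sqrt T|Z|\ge\ell^3-\ell^2$, and so $|z'|\le(1+o(1))\sqrt T|Z|$. Because $pT\beta_2<1$, (19) implies

$$\mathbb E\big[(1+|Z|)(w^p+w_0^p)(z');\ |z'|>\ell^3\big]\le Ce^{-c\ell^6}.$$

Together with (20), this yields

$$\mathbb E\big[(1+|Z|)\,|w^p-w_0^p|(z')\big]\le C|s|^{-1/10}\ell^2I.$$

The two ratios in (2) therefore differ by at most $C\tau^{-1/2}|s|^{-1/10}\ell^4$, which proves the lemma. ∎

### C.3 One rollout along the track

Call a pair $(s,y)$ *admissible* if $y-\gamma(s)=\xi\mathbf e(s)+\zeta$, with $\zeta\perp\mathbf e(s)$, $|\xi|\le|s|^{-1/9}$ and $|\zeta|\le\log|s|$. Put $\varsigma=\operatorname{sgn}(1-\alpha)$.

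**Lemma C.2.** There is $r_*$ with the following property. For a rollout started from an admissible pair with $|s|\ge r_*$, there are an event $\mathcal E$ and a random label $s'$ such that $(s',Y_T)$ is admissible on $\mathcal E$, and

$$\mathbb P(\mathcal E^c)\le|s|^{-3},\qquad|s'-s|\le\ell,\qquad\varsigma\,\mathbb E[s'-s]\ge\ell^{-8}.$$

*Proof.* Write $z_t=Y_t-\gamma(s)=\xi_t\mathbf e+\zeta_t$. Let $z_t^0=\xi_t^0\mathbf e+\zeta_t^0$ have drift $b_0$, with the same initial point and noise.

The weight $w_0^p$ factorizes. Thus $\xi^0$ is the process of Proposition 4.2 with $a=p\omega^{-2}$, and $\zeta^0$ has drift $-p\Lambda\zeta^0/(1+p\Lambda\tau)$. In particular, $b_0$ is Lipschitz in $z$, uniformly in $s$ and $t$, and

$$\zeta_t^0=\frac{1+p\Lambda(T-t)}{1+p\Lambda T}\,\zeta_0+\sqrt\alpha\int_0^t\frac{1+p\Lambda(T-t)}{1+p\Lambda(T-r)}\,dW_r^\perp.$$

Integration by parts bounds the last term by $2\sqrt\alpha\sup_{r\le T}|W_r|$.

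Set $q=(1+p\Lambda T)^{-1}<1$ and

$$\mathcal E=\Big\{\sqrt\alpha\sup_{t\le T}|W_t|\le\tfrac{1-q}4\,\ell\Big\}.$$

Then $\mathbb P(\mathcal E^c)\le Ce^{-c\ell^2}$. On $\mathcal E$,

$$\sup_t|z_t^0|\le2\ell,\qquad|\xi_T^0|\le\ell/4+C,\qquad|\zeta_T^0|\le\tfrac{1+q}2\,\ell.$$

Apply Lemma C.1 and Gronwall's inequality until $z$ leaves the ball of radius $\ell^2$. Since $\tau^{-1/2}$ is integrable, we find that on $\mathcal E$ no exit occurs and $\sup_t|z_t-z_t^0|\le C|s|^{-1/11}$.

Define $s'=s+\xi_T\mathbf 1_{\mathcal E}$, so that $|s'-s|\le\ell$. On $\mathcal E$, (16) gives

$$Y_T-\gamma(s')=\zeta_T+O(|s|^{-1/8}\ell^2).$$

This vector has norm at most $\log|s'|$. By (16) again, its component along $\mathbf e(s')$ is $O(|s|^{-1/8}\ell^2)$. The new pair is therefore admissible.

Proposition 4.2 now gives

$$\mathbb E[s'-s]=\mathbb E[\xi_T^0-\xi_0]+O(|s|^{-1/11})=c_\alpha p^3\omega^{-7}(1+o(1)).$$

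Since $\omega\sim2\ell$ and $\varsigma c_\alpha>0$, the last assertion follows. ∎

### C.4 Proof of Theorem 4.3

Start from an admissible pair with label $s_0=2\varsigma r_*$. Iterate Lemma C.2 and put $r_L=\varsigma s_L$. Stop when an event $\mathcal E$ fails or when $r_L<r_*$.

Let $X_L=1/r_L$ before stopping, and let $X_L=1/r_*$ from then on. Before stopping, with $r=r_L$ and $\ell=\log r$,

$$\mathbb E[X_{L+1}\mid\mathcal F_L]\le\frac1r-\frac{\ell^{-8}}{r^2}+\frac{2\ell^2}{r^3}+\frac1{r^3}\le\frac1r,$$

provided $r_*$ was chosen large enough. Hence $X$ is a nonnegative supermartingale, and the probability of ever stopping is at most $r_*X_0=\frac12$.

Before stopping, $r_L\le C(L+1)^2$. The increments are thus bounded by $C\log(L+2)$, and their conditional means are at least $c(\log(L+2))^{-8}$. By Azuma's inequality and the Borel–Cantelli lemma, the martingale part of the stopped process is almost surely $O(L^{2/3})$. On the event of never stopping, therefore, $r_L\ge cL(\log L)^{-8}$ for all large $L$.

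By admissibility, (14) and (4), the event

$$\mathcal D=\Big\{\liminf_{L\to\infty}L^{-3/4}(\log L)^6F(Y^{(L)})>0\Big\}$$

has probability at least $\frac12$ from every point of a small ball around $\gamma(s_0)$.

It remains to treat arbitrary initial points. The identity $b=-p\,\mathbb E_\pi\nabla F(y+\sqrt\tau Z)$, together with (4), (8) and $\tau v\le C(1+|y|^2)$, gives $|b|\le C(1+|y|)$ uniformly up to time $T$. By Girsanov's theorem, the measure $\nu$ in (7) charges every ball. Consequently,

$$\inf_{y\in B}\mathbb P_y(\mathcal D)>0\qquad\text{for every bounded }B.\tag{21}$$

Fatou's lemma now gives the bound on $\mathbb EF(Y^{(L)})$.

The event $\mathcal D$ is shift invariant, so Lévy's zero–one law gives $\mathbb P_{Y^{(L)}}(\mathcal D)\to\mathbf 1_{\mathcal D}$ almost surely. On $\mathcal D^c$, (21) then forces $|Y^{(L)}|\to\infty$. Thus $F(Y^{(L)})\to\infty$ almost surely, on $\mathcal D^c$ as well as on $\mathcal D$. ∎

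### C.5 Proof of Corollary 4.4

Take $F$ and $k$ from Theorem 4.3 with $\kappa=\frac12$. For $n\ge0$, let $J_n=\{nk+1,\dots,nk+k\}$ and $q_n=\lambda_{nk+1}$. Define

$$f(x)=\sum_{n\ge0}q_nF(y_{J_n}),\qquad y_j=x_j/\sqrt{\lambda_j}.$$

With $\varrho=\sup_j\lambda_j/\lambda_{j+1}$, we have

$$\|x_{J_n}\|^2\le q_n|y_{J_n}|^2\le\varrho^k\|x_{J_n}\|^2.$$

Since $\sum_nq_n<\infty$, (4) gives convergence of the series and the quadratic bounds on $f$. The gradients of the summands are mutually orthogonal, and the $n$th has norm at most $C(\sqrt{q_n}+\|x_{J_n}\|)$. This gives the local Lipschitz bound.

Part (a) follows from Theorem 4.1(i). Part (b) follows from Theorem 4.1(ii), because $\|x\|^2\ge\lambda_K\|x\|_Q^2$ on $\mathcal H_K$.

For (c), let $J_n$ be the last block contained in $\{1,\dots,K\}$. Then $q_n\le C_Q\lambda_K$ with $C_Q=\varrho^{2k}$. The Gibbs weight factorizes over particles and blocks. Block $J_n$ of each particle is therefore an outer chain for $U=pF$ with $p=q_n/\varepsilon$, and $pT\le1$. It diverges by Theorem 4.3, while the sum of the remaining terms of $G$ is bounded below. ∎

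## Appendix D. Proof of Theorem 4.5

Put $\delta=\omega^{-8}$ and $\varsigma=\operatorname{sgn}(1-\alpha)$. Let $b$ be the one-particle drift for $U_\omega$, and let $b_0$ be the drift for its periodic part.

**Step 1: exact rollouts.** After a constant is cancelled in (2), the two weights differ by a factor $e^{-\delta D}$ with $|D|\le\sqrt\tau|Z|$. The periodic weight lies in $[e^{-2},e^2]$. Hence $|b-b_0|\le C\delta$, uniformly in $\omega\ge1$.

By Proposition 4.2, $b_0$ is Lipschitz in $y$, uniformly in $\omega$. Gronwall's inequality and the same proposition give

$$\mathbb E_y[Y_1-y]=c_\alpha\omega^{-7}+O(\omega^{-8}),\qquad\text{uniformly in }y.$$

For matched execution, the kernel in Appendix A.2 gives $\mathbb E_y[Y_1-y]=b(0,y)$. Dominated convergence and a Gaussian shift show that

$$b(0,y)=\mp\delta+b_0(0,y\mp\delta)+o(1)\qquad(y\to\pm\infty).$$

Here $|b_0(0,\cdot)|\le Ce^{-\omega^2/2}$. For every sufficiently large $\omega$, which we now fix, we conclude that

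$$\begin{aligned}\varsigma\,\mathbb E_y[Y_1-y]&\ge\delta&&\text{for all }y,\text{ at ratio }\alpha,\\\operatorname{sgn}(y)\,\mathbb E_y[Y_1-y]&\le-\delta/2&&\text{for large }|y|,\text{ at ratio }1.\end{aligned}\tag{22}$$

**Step 2: sampling and discretization.** Fix a particle at $y$, and condition on the past and on the contexts. Since $G$ is additive, the weights have the form $w_{rs}\propto q_{rs}\Gamma_{rs}$, where

$$\Gamma_{rs}=e^{U_\omega(y)-U_\omega(y+\sqrt\tau Z_{rs})}.$$

The probabilities $q_{rs}$ are determined by the contexts and do not depend on $s$. Thus $\sum q_{rs}^2\le1/S$, and

$$\sqrt\tau\,(\widehat b-b)=\frac{\sum q_{rs}\Gamma_{rs}(Z_{rs}-\sqrt\tau\,b)}{\sum q_{rs}\Gamma_{rs}}.$$

The numerator is a weighted sum of independent centered variables. Since $U_\omega$ is Lipschitz, $|\log\Gamma_{rs}|\le C|Z_{rs}|$, so the numerator has $L^4$ norm at most $CS^{-1/2}$. By Jensen's inequality, the reciprocal of the denominator has bounded $L^4$ norm. Therefore

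$$\|\widehat b-b\|_{L^2}\le C(S\tau)^{-1/2}.$$

The first three derivatives of $U_\omega$ are bounded, and hence so are $\partial_y^ju/u$ for $j\le3$. It follows that $b$ is bounded and Lipschitz in $(t,y)$.

Couple the implemented and exact rollouts through their execution noise. We have $M^{-1}\sum_{m<M}(1-m/M)^{-1/2}\le2$, so the discrete Gronwall inequality bounds the $L^2$ distance between their endpoints by $C(M^{-1/2}+S^{-1/2})$. This bound is uniform in $N$, $R$ and the initial cloud. Choose $M_0$ so that it is at most $\delta/4$ at both noise ratios.

**Step 3: repetition.** The displacement of each particle in one implemented rollout has a uniformly bounded conditional second moment. At ratio $\alpha$, (22) shows that its conditional mean in direction $\varsigma$ is at least $3\delta/4$. The strong law for martingales gives

$$\liminf_{L\to\infty}\varsigma Y_i^{(L)}/L\ge3\delta/4\qquad\text{a.s. for each }i.$$

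Since $U_\omega(y)\ge\delta|y|-2$, the first assertion follows.

At ratio $1$, (22) instead gives

$$\mathbb E\big[|Y_i^{(L+1)}|^2-|Y_i^{(L)}|^2\,\big|\,\mathcal F_L\big]\le-\tfrac\delta2|Y_i^{(L)}|+C.$$

Summing over $L$ bounds the time averages of $\mathbb E|Y_i^{(L)}|$, and hence those of $\mathbb E\,G(\mu_L)$. ∎
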